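# Accelerated Decentralized Quasi-Newton Methods on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization over a network in which each node evaluates its block of the gradient from the variables of its neighbors. The D-BFGS method of Eisen, Mokhtari, and Ribeiro preconditions such problems with a sum of positive semidefinite matrices, one per neighborhood, but its proven rate is no better than that of gradient descent. We construct a deterministic method that is nearly as fast as Nesterov's method would be if given the best fixed matrix of this form. If the function is strongly convex and that matrix leaves condition number $K$, relative accuracy $\varepsilon$ takes $O(\sqrt K\log^{7/2}(2L/\mu)\log(1/\varepsilon))$ rounds of neighbor communication and gradient evaluation. Here $L$ and $\mu$ are known, possibly crude, curvature bounds. The constant is polynomial in the maximum degree and the local dimension, and is independent of the number of nodes. The method knows neither the matrix nor $K$, and it uses no Hessians, function values, or network-wide sums. The dependence on $K$ and $\varepsilon$ is optimal for $\varepsilon\le 1/K$. We also give an accelerated rate for convex functions with bounded sublevel sets and an implementation that tolerates bounded delays.

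## I. Introduction

In many network optimization problems each node owns a block of the variable and can compute the corresponding block of the gradient after hearing from its neighbors. Penalized and dual formulations of consensus optimization are the standard examples [1], [2]. Gradient descent and its accelerated version can then be run by local exchanges. Their cost grows polynomially with the condition number $L/\mu$, even when the poor conditioning comes from features that a node can see in its own neighborhood.

Network Newton [3] and overlapping Schwarz methods [4], [5] correct such features with Hessians or subproblem solves. Eisen, Mokhtari, and Ribeiro [1] proposed to correct them with gradients alone. In their D-BFGS method every node estimates the curvature of its neighborhood, and the inverses of these estimates are added to form the preconditioner. Their experiments show large gains. Their proven contraction factor, however, is worse than that of gradient descent and deteriorates with the number of nodes.

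The goal of this paper is to prove that learning neighborhood curvature delivers the intended gain. Let $K$ be the condition number left by the best fixed preconditioner of the D-BFGS form. We give an accelerated decentralized quasi-Newton (AD-QN) method that needs $O(\sqrt K\log(1/\varepsilon))$ rounds, up to a factor polynomial in the degree, the local dimension, and $\log(L/\mu)$. The bound holds from every starting point, does not involve the network size, and requires no continuity of the Hessian. AD-QN keeps the structure of the D-BFGS matrix but changes its update. We make no new claim about D-BFGS itself.

The closest earlier guarantees are centralized. Multidimensional backtracking [6] competes with the best diagonal preconditioner at the unaccelerated rate and loses a factor $\sqrt d$ in dimension $d$. Online scaling [7] approaches the unaccelerated rate of the best preconditioner after a learning period. For quadratics, [8] finds a near-optimal diagonal preconditioner with about $K^{3/2}$ matrix-vector products. Hessian sparsity is used to save gradient evaluations in [9], [10]. Recent decentralized work includes adaptive quasi-Newton stepsizes [11] and message passing with local subproblems [12]. To our knowledge, no earlier method attains the accelerated rate of an unknown neighborhood preconditioner on nonquadratic functions at a cost independent of the network size.

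For a sparse quadratic the task is easy, because the Hessian can be measured once by finite differences. For a general function, freezing the curvature measured at one point guarantees only a condition number of order $K^2$, which cancels the benefit of acceleration. Curvature must therefore be learned during the run. In a large network some node may discover new curvature at every iteration, so a discovery cannot trigger a restart. Repeating the step locally does not solve the problem either, since the new step can cause a discovery at the next node. We use an iteration whose stability requires an upper bound on the function only around the *current* point, which all nodes can verify before anyone moves. Its rate follows from an identity in which the metric does not appear.

We first define the benchmark and compare it with other sparse preconditioners (Section II). We then describe AD-QN and show that its local tests imply a global inequality (Section III), and we give an asynchronous implementation (Section IV). The convergence rates and a matching lower bound follow (Sections V-A and V-B). For networks of polynomial growth, a separate and costlier method handles node scalings that vary from point to point (Section V-C). We close with consensus optimization (Section VI).

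Several ingredients are borrowed. Restarted Hamiltonian dynamics appear in [13], [14], and we claim no novelty for accelerating them in a fixed metric. The identity mentioned above is a discrete form of the virial identity of mechanics. Predicting the next gradient by the last one goes back to [15]. The trace and determinant count is standard for BFGS [16], the coloring argument is standard for Schwarz methods [4], and the restart schedule is of the type introduced in [17].

## II. Problem Formulation

Let $\mathcal G$ be an undirected graph with $n$ nodes. The neighborhood $n_i$ consists of node $i$ and its neighbors, and $|n_i|\le m$. Node $i$ holds $x_i\in\mathbb R^p$. As in [1], the problem is

$$\min_{x\in\mathbb R^{np}} f(x),\qquad\text{where }\nabla_i f(x)\text{ depends only on }x_{n_i}.\tag{1}$$

Throughout, $f$ is convex, its gradient is $L$-Lipschitz, and it attains its minimum $f^*$ on a set $X^*$. The nodes know $m$, $L$, and a number $\mu\in(0,L]$. When we call $f$ strongly convex, we mean that its modulus is at least $\mu$. The constants $L$ and $\mu$ enter the cost only through

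$$\Lambda:=1+\ln(mpL/\mu).$$

In one *round*, each node sends a vector in $\mathbb R^p$ to each neighbor and evaluates $\nabla_i f$ at one point of its choice. Arithmetic is exact, and node labels and counters are not charged.

**Notation remark.** A hat denotes a vector or matrix on $n_i$ padded with zeros to full size. We write $\|u\|_H^2=u^THu$ and $\operatorname{dist}_H(x)=\min_{x^*\in X^*}\|x-x^*\|_{H^{-1}}$.

### A. Neighborhood preconditioners

A *neighborhood preconditioner* is a positive definite matrix $H=\sum_i\hat H_i$ in which each $H_i\succeq0$ acts on the variables of $n_i$. Every matrix used by D-BFGS has this form. We call $H$ *admissible* if $H\preceq\mu^{-1}I$ and

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac12\|y-x\|_{H^{-1}}^2\quad\text{for all }x,y.\tag{2}$$

An admissible $H$ has *condition number at most* $K\ge1$ if

$$\operatorname{dist}_H(x)^2\le 2K\,(f(x)-f^*)\quad\text{for all }x.\tag{3}$$

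For a strongly convex, twice differentiable $f$, both properties follow from the usual condition

$$K^{-1}H^{-1}\preceq\nabla^2f(x)\preceq H^{-1}\quad\text{for all }x.\tag{4}$$

The matrix $I/L$ is always admissible. For strongly convex $f$ it has condition number at most $L/\mu$.

The best $K$ can be far smaller, even when rescaling individual nodes does not help. On a path with $p=1$, consider

$$f(x)=\tfrac12\|x\|^2+\tfrac12\sum_j\lambda_j(x_{2j-1}-x_{2j})^2+\tfrac12\sum_i(x_i-x_{i+1})^2-b^Tx,$$

with $\lambda_j\ge0$. If $A_0$ is the Hessian of the first two terms, then $H=(5A_0)^{-1}$ is a neighborhood preconditioner that satisfies (4) with $K=5$. The vectors $(1,1)$ and $(1,-1)$ on the $j$th pair have equal length in every diagonal metric, while the Hessian form is at most $4$ on the first and at least $4\lambda_j$ on the second. Thus every diagonal $H$ in (4) has $K\ge\max_j\lambda_j$.

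For objectives built from convex local terms, neighborhood preconditioners also come within a square of arbitrary sparse ones.

**Proposition 1.** *Let $P\succ0$ have zero blocks between distinct nonadjacent nodes and satisfy (4) in place of $H$. Suppose that at some point the Hessian equals $A=\sum_i\hat A_i$, with $A_i\succeq0$ acting on $n_i$. Then $PAP$ is a neighborhood preconditioner for the two-hop graph $\mathcal G^2$, and it satisfies (4) with $K^2$ in place of $K$.*

*Proof.* Each $P\hat A_iP$ is positive semidefinite and supported within two hops of $i$. From (4) we get $P/K\preceq PAP\preceq P$. Hence $\nabla^2f\preceq P^{-1}\preceq(PAP)^{-1}\preceq KP^{-1}\preceq K^2\nabla^2f$. ∎

## III. Accelerated Decentralized Quasi-Newton Method

Define the constants

$$k=mp,\qquad N=\lfloor3k\Lambda\rfloor,\qquad\gamma=16km^3,\qquad\Theta=2\gamma(N+1).$$

The method runs in epochs. In an epoch of length $T$, node $i$ keeps a matrix $B^i$ of order $k_i=p|n_i|$, initialized to $\mu I$. The preconditioner at iteration $t=0,\dots,T-1$ is

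$$H(t)=h(t)\sum_i\widehat{B^i(t)^{-1}},\qquad h(t)=\frac1\gamma\Big(1-\frac1{2T}\Big)^t\in\Big[\frac1{2\gamma},\frac1\gamma\Big].\tag{5}$$

Write $g(t)=\nabla f(x(t))$. Starting from the momentum $z(0)=0$, the iteration is

$$w(t)=z(t)-g(t),\qquad x(t+1)=x(t)+H(t)w(t),\qquad z(t+1)=z(t)-g(t+1).\tag{6}$$

The matrix $B^i(t)$ is obtained by *calibrating* the previous one at $x(t)$, before the step is taken. Calibration begins with the choice of a scale. Each node starts from the number $\|w_i(t)\|^2$ and, four times in succession, replaces its number by the sum over its neighborhood. The resulting numbers $\omega_i^2$ satisfy

$$\omega_i^2\ge\sum_{j\text{ within four hops of }i}\|w_j(t)\|^2,\qquad\sum_i\omega_i^2\le m^4\|w(t)\|^2.\tag{7}$$

Set

$$\sigma_i=L\mu^{-3/2}\omega_i,\qquad Q=\big\lceil\log_4\big(16m\Theta T(L/\mu)^3\big)\big\rceil.\tag{8}$$

The *probes* of node $i$ are the vectors $v=\pm s\,b$, where $b$ is a column of $(B^i)^{-1/2}$ and $s\in\{\sigma_i,\sigma_i/2,\dots,2^{-Q}\sigma_i\}$. Node $i$ sends each probe to its neighbors and collects the gradient variation

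$$r=\nabla_{n_i}f(x(t)+\hat v)-g_{n_i}(t).$$

By (1), each $j\in n_i$ can evaluate its block of $r$ from $v$ and $x_{n_j}(t)$. The probe passes if

$$r^Tv\le2\,v^TB^iv=2s^2.\tag{9}$$

If some probe fails, node $i$ takes one failing pair $(v,r)$, updates

$$B^i\leftarrow B^i+\frac{rr^T}{r^Tv},\tag{10}$$

and tests the probes of the new matrix. Calibration ends when all probes pass. The update (10) is the BFGS update without its subtracted term, so $B^i$ only increases during an epoch.

**Algorithm 1: one epoch of AD-QN at node $i$**

1. Set $B^i=\mu I$ and $z_{n_i}(0)=0$. Exchange $x_i(0)$, then compute and exchange $g_i(0)$.
2. For $t=0,\dots,T-1$:
   - Form $w_{n_i}(t)=z_{n_i}(t)-g_{n_i}(t)$ and compute $\sigma_i$.
   - Calibrate by (9) and (10) to obtain $B^i(t)$.
   - Compute $u^i=h(t)B^i(t)^{-1}w_{n_i}(t)$ and send the block $u^i_j$ to each $j\in n_i$.
   - Set $x_i(t+1)=x_i(t)+\sum_{j\in n_i}u_i^j$ and exchange it.
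   - Compute and exchange $g_i(t+1)$. Set $z_{n_i}(t+1)=z_{n_i}(t)-g_{n_i}(t+1)$.
3. Return $\bar x_i=\frac1T\sum_{t=1}^Tx_i(t)$.

The first epoch starts at a given point $x^0$, and each later epoch starts at the output of the previous one. The length of epoch $\ell=1,2,\dots$ is the largest power of two dividing $\ell$, capped at a value $\bar T$ specified in Section V. The schedule is fixed in advance, so restarts require no coordination.

### A. From local tests to a global inequality

We first show that calibration ends quickly and never makes the preconditioner too small.

**Lemma 1.** *Each node makes at most $N$ updates in an epoch. For every admissible $H^*$,*

$$\Theta^{-1}H^*\preceq H(t)\preceq\mu^{-1}I,\qquad H(t+1)\preceq\Big(1-\frac1{2T}\Big)H(t).\tag{11}$$

*Proof.* Convexity and (2) imply the co-coercivity inequality [18, Thm. 2.1.5]

$$\|\nabla f(y)-\nabla f(x)\|_{H^*}^2\le(\nabla f(y)-\nabla f(x))^T(y-x).$$

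Apply it to $H^*\succeq\hat H_i^*$ and also to $I/L$. Every probe of node $i$ then satisfies

$$r^TH_i^*r\le r^Tv,\qquad\|r\|^2\le L\,r^Tv.\tag{12}$$

An update therefore adds at most $L$ to the trace of $B^i$. By Cauchy–Schwarz and the failure of (9), it multiplies the determinant by

$$1+\frac{r^T(B^i)^{-1}r}{r^Tv}\ge1+\frac{r^Tv}{v^TB^iv}>3.$$

After $ak_i$ updates, the arithmetic-geometric mean inequality for the eigenvalues of $B^i/\mu$ gives $3^a\le1+aL/\mu$. If $a\ge1$, the right side is at most $2^aL/\mu$, so $a\le3\ln(L/\mu)$. In all cases $a\le3\Lambda$, which proves the first claim.

The matrix $B^i$ is $\mu I$ plus at most $N$ terms $rr^T/(r^Tv)$. Multiply each summand on both sides by $(H_i^*)^{1/2}$. Each result has norm at most one, by $H^*\preceq\mu^{-1}I$ and (12). Hence $H_i^*\preceq(N+1)(B^i)^{-1}$. Summing over $i$ and using $h(t)\ge1/(2\gamma)$ gives the lower bound in (11).

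The upper bound holds because $B^i\succeq\mu I$, each node lies in at most $m$ neighborhoods, and $mh(t)\le1$. The last inequality follows from (5), since each $B^i$ increases. ∎

All nodes can thus reserve $N+1$ passes for calibration. A pass has at most $2k(Q+1)$ probes per node, and serving one probe of every node takes $O(m)$ rounds. One iteration therefore costs

$$O\big(m^3p^2\Lambda(\Lambda+\log T)\big)\ \text{rounds}.\tag{13}$$

In D-BFGS, local secant equations add up to a global one. The next proposition plays the same role for the tests (9).

**Proposition 2.** *Let $H=H(t)$, $w=w(t)$, and $\delta=g(t+1)-g(t)$. Then*

$$f(x(t+1))\le f(x(t))+g(t+1)^THw-\tfrac12\|\delta\|_H^2+\frac1{8T}\|w\|_H^2.\tag{14}$$

*Proof.* Write $x=x(t)$, $h=h(t)$, and $B^i=B^i(t)$. Define the convex function

$$D(d)=f(x+d)-f(x)-g(t)^Td.$$

*One neighborhood.* A probe that passes at scale $s$ has $D(\hat v)\le r^Tv\le2s^2$, by convexity. Let $d\in\mathbb R^{k_i}$ satisfy $\sqrt k\|d\|_{B^i}\le\sigma_i$, and let $s$ be the smallest scale that is at least $\sqrt k\|d\|_{B^i}$. Then $\|(B^i)^{1/2}d\|_1\le s$, so $d$ lies in the convex hull of the probes at scale $s$. Either $s\le2\sqrt k\|d\|_{B^i}$ or $s=2^{-Q}\sigma_i$. Consequently

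$$D(\hat d)\le8k\|d\|_{B^i}^2+2\cdot4^{-Q}\sigma_i^2.\tag{15}$$

*All neighborhoods.* Color the nodes with $\chi=m^3$ colors so that nodes of one color are at least four hops apart. The coloring is used only in this proof. The vector $\nabla_{n_i}f$ depends only on variables within two hops of $i$, so it is unaffected by a change on $n_j$ when $j\ne i$ has the same color. Integrating the gradient along a segment shows that $D(\sum_i\hat d_i)=\sum_iD(\hat d_i)$ for sums over one color. Convexity over the $\chi$ colors then gives, for arbitrary $d_i\in\mathbb R^{k_i}$,

$$D\Big(\sum_i\hat d_i\Big)\le\frac1\chi\sum_iD(\chi\hat d_i).\tag{16}$$

*The direction $H\delta$.* Take $d_i=h(B^i)^{-1}\delta_{n_i}$, so that $\sum_i\hat d_i=H\delta$. The matrix $H$ couples nodes at most two hops apart. Thus $\delta_{n_i}=\nabla_{n_i}f(x+Hw)-\nabla_{n_i}f(x)$ is unchanged if, with $H$ fixed, we set $w$ to zero beyond four hops from $i$. By (7) and (11), $\|\delta_{n_i}\|\le(L/\mu)\omega_i$, and so $\|\delta_{n_i}\|_{(B^i)^{-1}}\le\sigma_i$.

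Since $\sqrt k\chi h\le1$, the bound (15) applies to $\chi d_i$. Combining it with (16), (7), and (8) yields

$$D(H\delta)\le8k\chi h\|\delta\|_H^2+2\cdot4^{-Q}m\frac{L^2}{\mu^3}\|w\|^2.$$

Here $8k\chi h\le1/2$. Lemma 1 with $H^*=I/L$ gives $\|w\|^2\le\Theta L\|w\|_H^2$. By the choice of $Q$,

$$f(x+H\delta)\le f(x)+g(t)^TH\delta+\tfrac12\|\delta\|_H^2+\frac1{8T}\|w\|_H^2.$$

Convexity at $x(t+1)=x+Hw$ gives

$$f(x+H\delta)\ge f(x(t+1))+g(t+1)^TH(\delta-w).$$

The last two inequalities imply (14). ∎

**Remark 1.** Inequality (14) involves the gradient at the new point, but it is certified by tests made around the old point. No step is ever rejected, and the calibration of one node does not depend on the outcome at another. This is why discoveries of curvature do not cascade through the network.

## IV. Asynchronous AD-QN

Suppose that each node is activated at least once in every $\tau$ time slots, and that a posted message becomes readable by neighbors within $\tau$ slots. We use the local synchronizer of [19]. Each node labels its messages with a round number and keeps those of its two latest rounds posted. It posts its messages for round $j+1$ once it has read those of all its neighbors for round $j$.

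The counters of adjacent nodes differ by at most one, so no message is erased before it is read. The iterates are therefore those of the synchronous method. If all nodes have posted round $j$, then all have posted round $j+1$ within $2\tau$ further slots. Every upper bound on rounds below thus gives a bound on time after multiplication by $O(\tau)$. No parameter of the method depends on $\tau$.

## V. Convergence Analysis

The following lemma describes one epoch. It contains no penalty for the number or the timing of the updates (10).

**Lemma 2.** *Let $e(t)=f(x(t))-f^*$. In an epoch of any length $T$, we have $e(t)\le e(0)$ for all $t$, and $f(\bar x)\le f(x(0))$. For every admissible $H^*$,*

$$f(\bar x)-f^*\le\Big(\frac34+\frac1{2T}\Big)e(0)+\frac{\sqrt{2\Theta e(0)}}{4T}\operatorname{dist}_{H^*}(x(T)).\tag{17}$$

*Proof.* See Appendix A. ∎

### A. Convergence rates

Epochs that are too short do no harm, and epochs that are long enough reduce the error by a fixed factor. This gives a rate for convex functions and a rate under quadratic growth. The constants hidden in both theorems are absolute.

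**Theorem 1.** *Run AD-QN with $\bar T=\infty$. Let $H^*$ be admissible, and suppose that $\operatorname{dist}_{H^*}(x)\le R$ whenever $f(x)\le f(x^0)$. For $0<\varepsilon\le R^2$, the latest epoch output satisfies $f(\bar x)-f^*\le\varepsilon$ after*

$$O\Big(m^{11/2}p^3\Lambda^{3/2}\big(\Lambda+\ln(R^2/\varepsilon)\big)^2\frac R{\sqrt\varepsilon}\Big)\ \text{rounds}.$$

*Proof.* See Appendix B. ∎

The next theorem is our main result.

**Theorem 2.** *Run AD-QN with $\bar T$ equal to the least power of two that is at least $8\sqrt{\Theta L/\mu}$. Suppose that some admissible neighborhood preconditioner has condition number at most $K$, where $K\le L/\mu$. For $0<\varepsilon\le1/2$, the latest epoch output satisfies $f(\bar x)-f^*\le\varepsilon(f(x^0)-f^*)$ after*

$$O\Big(m^{11/2}p^3\Lambda^{7/2}\sqrt K\,\ln\frac1\varepsilon\Big)\ \text{rounds}.\tag{18}$$

*Proof.* See Appendix B. ∎

For strongly convex $f$, the restriction $K\le L/\mu$ costs nothing. Neither $K$ nor the preconditioner is an input, so (18) holds for all valid choices at once. In the example of Section II-A, the cost is polylogarithmic in $\max_j\lambda_j$.

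For strongly convex $f$ satisfying the hypotheses of Proposition 1, we can run AD-QN on $\mathcal G^2$, where a round costs $O(m)$ rounds on $\mathcal G$. The cost is then $K\log(1/\varepsilon)$ times a polynomial in $m$, $p$, and $\Lambda$. This matches gradient descent with the best positive definite preconditioner having the sparsity of $\mathcal G$.

### B. Optimality

The factor $\sqrt K\ln(1/\varepsilon)$ cannot be improved, even with unlimited messages and local computation. This follows from the classical chain example [18], [2], which we recall in a form suited to (1).

**Proposition 3.** *Let $K>1$ and $\varrho=(\sqrt K-1)/(\sqrt K+1)$. On the path with $n=t+2$ nodes and $p=1$, there are two quadratics with $L/\mu=K$ such that any method started at zero has, after $t$ rounds, expected relative error at least $K^{-1/2}\varrho^{2t+2}$ on one of them.*

*Proof.* Let $f_s(x)=\frac12\sum_{j=1}^n(x_j-\varrho x_{j-1})^2$, where $x_0:=s\in\{-1,1\}$. The Hessian has eigenvalues in $[(1-\varrho)^2,(1+\varrho)^2]$. Also $f_s^*=0$ and $f_s(0)=\varrho^2/2$. By Cauchy–Schwarz,

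$$(x_n-s\varrho^n)^2=\Big(\sum_j\varrho^{n-j}(x_j-\varrho x_{j-1})\Big)^2\le\frac{2f_s(x)}{1-\varrho^2}.$$

Only $\nabla_1f_s$ depends on $s$, so the output of node $n$ after $t$ rounds does not. For one sign, the left side therefore has expectation at least $\varrho^{2n}$. Finally, $1-\varrho^2\ge K^{-1/2}$. ∎

For $\varepsilon\le1/K$, relative error $\varepsilon$ thus requires $t+1\ge\frac18(\sqrt K-1)\ln(1/\varepsilon)$.

### C. Scalings that vary with the point

Theorem 2 compares with a fixed matrix, whereas Newton-type methods rescale anew at every point. On networks of polynomial growth, such as grids, this stronger benchmark also allows a polylogarithmic dependence on $L/\mu$.

**Theorem 3.** *Let $f$ be strongly convex and twice continuously differentiable. Suppose that for every $x$ there is a block diagonal $P(x)\succ0$ with $P(x)/K\preceq\nabla^2f(x)\preceq P(x)$. Suppose also that every ball of radius $r\ge1$ in $\mathcal G$ has at most $ar^q$ nodes, and that $K$, $a$, and $q$ are known. For $0<\varepsilon\le1/2$, a deterministic decentralized method that uses only gradients attains $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$ in $O((K\Lambda)^{4q+2}\ln(1/\varepsilon))$ rounds. The constant depends only on $a$, $q$, and $p$.*

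*Proof.* See Appendix C. ∎

The method here is not AD-QN. It solves subproblems on balls and relies on decay of sensitivity, as in [5], [20]. The additional observation is that the hypothesis survives averaging of Hessians, so the decay rate is governed by $K$ instead of $L/\mu$.

## VI. Consensus Optimization

Consider minimizing $\sum_if_i(\tilde x)$ over a common $\tilde x\in\mathbb R^p$ on a connected graph. Suppose that

$$\mu_0I\preceq A_i\preceq\nabla^2f_i(\tilde x)\preceq\rho A_i\preceq L_0I\quad\text{for all }\tilde x.$$

The nodes know $\mu_0$ and $L_0$, but not $\rho$ or the matrices $A_i$. These matrices may be ill conditioned and may differ between nodes.

### A. Primal domain

The penalized objective is $\sum_if_i(x_i)+\frac1{2\alpha}x^T(I-Z)x$, where $Z$ has the sparsity of $\mathcal G$ and $0\preceq I-Z\preceq2I$. The block diagonal matrix with blocks $(\rho A_i+2I/\alpha)^{-1}$ satisfies (4) with

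$$K=\rho+\frac2{\alpha\mu_0}.$$

Theorem 2 applies with $\mu=\mu_0$ and $L=L_0+2/\alpha$. For fixed $\rho$, the largest local curvature $L_0$ enters only through $\Lambda$.

### B. Dual domain

Orient the edges and set $(Ex)_e=x_i-x_j$ for $e=(i,j)$. The dual problem is to minimize $\psi(\nu)=\sum_if_i^\star((E^T\nu)_i)$, where $f_i^\star$ is the convex conjugate. As in [1], assume that node $i$ can evaluate $x_i(\nu)=\nabla f_i^\star((E^T\nu)_i)$. Then $\nabla\psi=Ex(\nu)$ has the structure (1) on the line graph of $\mathcal G$. A round on that graph takes a number of rounds on $\mathcal G$ that is polynomial in $m$.

Define $W_e=(A_i^{-1}+A_j^{-1})^{-1}$, and let $A$ and $W$ be block diagonal with blocks $A_i$ and $W_e$. Let $\lambda_A$ be the smallest nonzero eigenvalue of $A^{-1/2}E^TWEA^{-1/2}$. It is the spectral gap of the network weighted by the local curvatures. Let $\lambda_2$ be the algebraic connectivity of $\mathcal G$, and suppose that a lower bound $\underline\lambda\in(0,\lambda_2]$ is known.

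**Corollary 1.** *AD-QN applied to $\psi$ reaches relative accuracy $\varepsilon\le1/2$ in $O(\sqrt{\rho/\lambda_A}\,\ln(1/\varepsilon))$ rounds, up to a factor polynomial in $m$, $p$, and $\ln(2+L_0/(\mu_0\underline\lambda))$.*

*Proof.* We have $\rho^{-1}EA^{-1}E^T\preceq\nabla^2\psi\preceq EA^{-1}E^T\preceq mW^{-1}$, where the last step is Cauchy–Schwarz at each node. Thus $H^*=W/m$ satisfies (2).

The minimizers of $\psi$ form the set $\nu^*+\ker E^T$, and $W^{1/2}EA^{-1}E^TW^{1/2}$ has smallest nonzero eigenvalue $\lambda_A$. Hence (3) holds with $K=m\rho/\lambda_A$.

Take $L=2m/\mu_0$ and $\mu=\underline\lambda/L_0$. Since $\frac{\mu_0}2I\preceq W\preceq\frac{L_0}2I$ and $\lambda_2\le2m$, the gradient is $L$-Lipschitz and $H^*\preceq\mu^{-1}I$. Moreover $\lambda_A\ge\rho\mu_0\lambda_2/(2L_0)$, so $K\le L/\mu$. Theorem 2 now applies. ∎

The choice $A_i=\mu_0I$ recovers, up to these factors, the worst-case optimal rate $\sqrt{L_0/(\mu_0\lambda_2)}$ of [2]. If all $A_i$ equal a common matrix, then $\lambda_A=\lambda_2/2$, however ill conditioned that matrix is.

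## VII. Conclusions

On networks of bounded degree and bounded local dimension, gradient differences exchanged between neighbors suffice to attain the accelerated rate of the best fixed neighborhood preconditioner, up to logarithms of the original condition number. The guarantee is global and does not depend on the size of the network.

The powers of $m$, $p$, and $\Lambda$ have not been optimized, and we report no numerical experiments. For scalings that vary with the point, we obtained only a polynomial dependence on $K$, and only under polynomial growth. We leave open whether $\sqrt K$ is attainable in that setting on every bounded-degree graph.

## Appendix A: Proof of Lemma 2

*Energy.* Define $\mathcal E(0)=e(0)$ and $\mathcal E(t)=e(t)+\frac12\|z(t)\|_{H(t-1)}^2$ for $t\ge1$. Fix $t$ and write $H=H(t)$, $z=z(t)$, $w=w(t)$, $g=g(t)$, and $g^+=g(t+1)$. By (6),

$$\tfrac12\|z(t+1)\|_H^2=\tfrac12\|z\|_H^2-(g^+)^THz+\tfrac12\|g^+\|_H^2.$$

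Add this to (14), and use $w=z-g$ together with

$$-(g^+)^THg+\tfrac12\|g^+\|_H^2-\tfrac12\|g^+-g\|_H^2=-\tfrac12\|g\|_H^2.$$

The result is

$$\mathcal E(t+1)\le e(t)+\tfrac12\|z\|_H^2-\tfrac12\|g\|_H^2+\frac1{8T}\|w\|_H^2.$$

Since $\|w\|_H^2\le2\|z\|_H^2+2\|g\|_H^2$, we obtain

$$\mathcal E(t+1)\le e(t)+\frac12\Big(1+\frac1{2T}\Big)\|z\|_H^2-\tfrac14\|g\|_H^2\le\mathcal E(t)-\tfrac14\|g\|_H^2.$$

The last step uses (11) for $t\ge1$ and $z(0)=0$ for $t=0$. Therefore $e(t)\le\mathcal E(t)\le e(0)$, and convexity gives $f(\bar x)\le f(x(0))$. We also have

$$\|z(t)\|_{H(t)}^2\le2\big(e(0)-e(t)\big)\ \ (t<T),\qquad\|z(T)\|_{H(T-1)}^2\le2e(0),\qquad\sum_{t<T}\|g(t)\|_{H(t)}^2\le4e(0).\tag{19}$$

*Virial identity.* Let $x^*$ attain $\operatorname{dist}_{H^*}(x(T))$, and define

$$V(t)=z(t)^T(x(t)-x^*).$$

This quantity involves no metric, so calibration does not change it. From (6),

$$V(t+1)-V(t)=z^TH(z-g)-(g^+)^T(x(t+1)-x^*).$$

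By convexity, $(g^+)^T(x(t+1)-x^*)\ge e(t+1)$. Also $z^TH(z-g)\le\frac32\|z\|_H^2+\frac12\|g\|_H^2$. With (19), these give

$$V(t+1)-V(t)\le3\big(e(0)-e(t)\big)+\tfrac12\|g(t)\|_{H(t)}^2-e(t+1).$$

Sum over $t=0,\dots,T-1$. Using $V(0)=0$, $e(T)\le e(0)$, and the last bound in (19), we find

$$4\sum_{t=1}^Te(t)\le(3T+2)\,e(0)-V(T).$$

By Cauchy–Schwarz, (19), and (11),

$$|V(T)|\le\|z(T)\|_{H(T-1)}\,\|x(T)-x^*\|_{H(T-1)^{-1}}\le\sqrt{2\Theta e(0)}\,\operatorname{dist}_{H^*}(x(T)).$$

Dividing by $4T$ and applying Jensen's inequality proves (17). ∎

## Appendix B: Proofs of Theorems 1 and 2

The schedule has two properties. First, if $T'\le\bar T$ is a power of two, then any $T'$ consecutive epochs include one of length at least $T'$. Second, at most $S/2^j$ of the first $S$ epochs have length $2^j$. These epochs therefore contain at most $S(1+\log_2T_S)$ iterations, where $T_S=\min\{S,\bar T\}$. By (13), they take

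$$O\big(m^3p^2\Lambda\,(\Lambda+\log T_S)^2\,S\big)\ \text{rounds}.\tag{20}$$

We also use $\Theta=O(m^5p^2\Lambda)$.

*Theorem 1.* By Lemma 2, all iterates stay in the initial sublevel set. Consider an epoch that starts with error $e$. By (2), $e\le R^2/2$, so (17) gives

$$f(\bar x)-f^*\le\frac34e+\frac{R\sqrt{2\Theta e}}{2T}.$$

This is at most $\frac78e$ when $T\ge6R\sqrt{\Theta/e}$.

For $j\ge0$, the epochs that start with error in $(\varepsilon(8/7)^j,\varepsilon(8/7)^{j+1}]$ are consecutive. If there are any, then $u_j:=6R\sqrt{\Theta/\varepsilon}\,(7/8)^{j/2}\ge1$, and an epoch of length at least $u_j$ moves the error below this interval. By the first property of the schedule, there are at most $2u_j$ such epochs. Summing over $j$, the error is at most $\varepsilon$ after $S=\lceil200R\sqrt{\Theta/\varepsilon}\,\rceil$ epochs. Since $\log S=O(\Lambda+\ln(R^2/\varepsilon))$, the claim follows from (20). ∎

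*Theorem 2.* Let $H^*$ be the preconditioner in the statement. By (3) and Lemma 2, $\operatorname{dist}_{H^*}(x(T))^2\le2Ke(0)$. Hence (17) gives

$$f(\bar x)-f^*\le\Big(\frac34+\frac{1+\sqrt{\Theta K}}{2T}\Big)e(0).$$

This is at most $\frac78e(0)$ when $T\ge8\sqrt{\Theta K}$. Let $T'$ be the least power of two that is at least $8\sqrt{\Theta K}$. Then $T'<16\sqrt{\Theta K}$, and $T'\le\bar T$ because $K\le L/\mu$.

No epoch increases the error, so every $T'$ consecutive epochs multiply it by at most $7/8$. Thus $S=T'\lceil8\ln(1/\varepsilon)\rceil$ epochs suffice. Since $\log\bar T=O(\Lambda)$, substituting into (20) gives (18). ∎

## Appendix C: Proof of Theorem 3

We may assume $K\le L/\mu$ and $m\le a$. Let $\operatorname{Diag}(A)$ denote the block diagonal part of $A$. The hypothesis gives $\operatorname{Diag}(\nabla^2f(x))\preceq P(x)$. Hence every Hessian $A$ satisfies

$$K^{-1}\operatorname{Diag}(A)\preceq A\preceq m\operatorname{Diag}(A),\tag{21}$$

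where the upper bound follows from sparsity and Cauchy–Schwarz. These inequalities are linear in $A$, so they also hold for averages of Hessians.

Choose an integer $r=O(K\Lambda)$ such that, with $M=a(r+1)^q$,

$$K\frac L\mu\Big(1-\frac1{mK}\Big)^r\le\frac1{4\sqrt M}.$$

We show how to halve $\|x-x^*\|$ from an arbitrary point $x$.

*Exact subproblems.* For a node $i$, let $U$ be the ball of radius $r$ around $i$, and let $\partial U$ be the set of nodes at distance $r+1$. Let $y$ minimize $f$ subject to $y=x$ outside $U$. Set $d=y-x^*$ and $A=\int_0^1\nabla^2f(x^*+sd)\,ds$. Since $\nabla_Uf(y)=0$,

$$A_{UU}d_U=b,\qquad b:=-A_{U,\partial U}(x-x^*)_{\partial U}.$$

The vector $b$ is supported at distance $r$ from $i$. Let $C=\operatorname{Diag}(A_{UU})\succeq\mu I$ and $J=I-m^{-1}C^{-1/2}A_{UU}C^{-1/2}$. By (21), $\|J\|\le1-1/(mK)$, and

$$d_U=\frac1mC^{-1/2}\sum_{l\ge0}J^lC^{-1/2}b.$$

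The terms with $l<r$ vanish at node $i$. Therefore

$$\|y_i-x_i^*\|\le\frac{\|(x-x^*)_{\partial U}\|}{4\sqrt M}.\tag{22}$$

*Approximate subproblems.* Let $G=\|\nabla_Uf(x)\|$. If $G=0$, then $y=x$ and we set $\tilde y=x$. Otherwise node $i$ runs the central-cut ellipsoid method in the variables of $U$, starting from the ball of radius $2G/\mu$ around $x_U$. That ball contains the ball of radius $\eta=\mu G/(4L^2\sqrt M)$ around $y_U$.

In dimension $\ell$, each cut multiplies the volume by at most $e^{-1/(2\ell+2)}$. After $O(M^2\Lambda)$ steps, either a center has zero gradient or a point of the small ball has been cut off. In the second case, convexity shows that the center making that cut has value at most $f(y)+L\eta^2/2$, and hence partial gradient of norm at most $L\eta$. The center $\tilde y$ with the smallest $\|\nabla_Uf\|$ therefore satisfies

$$\|\tilde y-y\|\le\frac{L\eta}\mu=\frac{\|\nabla_Uf(x)\|}{4L\sqrt M}.\tag{23}$$

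*The update.* Each node $i$ sets $x_i^+=\tilde y_i$, using its own subproblem. Every node belongs to at most $M$ of the sets $U\cup\partial U$, and $\|\nabla f(x)\|\le L\|x-x^*\|$. Summing the squares of (22) and of (23) over $i$ and applying the triangle inequality gives $\|x^+-x^*\|\le\frac12\|x-x^*\|$.

One ellipsoid step for all nodes takes $O(M^2r)$ rounds, since each node relays $O(M)$ blocks for each of at most $M$ balls over $O(r)$ stages. One halving thus costs $O(M^4r\Lambda)=O((K\Lambda)^{4q+2})$ rounds. ∎
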